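# The Price of a General-Purpose PAC Learner Is $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single algorithm, which sees a concept class only through an empirical risk minimizer, is known to come within a universal constant factor of the best learner for each class. We show that the best possible factor is $e$, when the VC dimension dominates the confidence term. If one-way functions exist, polynomial-time learners also lose a factor $e$, even on classes with polynomial-time empirical risk minimization. Unconditionally, so does every learner whose outputs lie in a class of finite VC dimension.

## 1 Introduction

Hanneke (2016) proved that every nontrivial concept class of VC dimension $d$ has realizable PAC sample complexity $\Theta((d+\log(1/\delta))/\varepsilon)$. The matching lower bound holds class by class. His algorithm therefore competes, up to a universal constant, with the best learner that could be designed for any one class. It also has three properties that a tailor-made learner need not have:

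1. It sees the class only through a routine that finds consistent concepts.
2. It is efficient whenever that routine is.
3. At each sample size, its outputs lie in a class of finite VC dimension.

His article ends by asking for better constant factors, and suggests that they may require a different kind of algorithm.

We show that each of the three properties, by itself, costs a factor of $e=2.718\ldots$. In each case we construct classes that can be learned from about $d/(e\varepsilon)$ examples, while learners with the property need about $d/\varepsilon$. For the first property we prove a matching upper bound that holds for every class. The same upper bound covers the second property when $d$ is fixed and the size of the instances grows.

The third lower bound places no limit on computation or on knowledge of the class. It exhibits a class of finite VC dimension for which every nearly optimal learner must choose its outputs from a class of infinite VC dimension.

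## 2 Notation

The instance space $\mathcal X$ is countable, labels are $0$ and $1$, and a classifier is identified with the set on which it equals $1$. A concept class $\mathbb C$ is a set of classifiers, and $d<\infty$ is its VC dimension. For a distribution $P$ and a target $f\in\mathbb C$, write $\mathrm{er}(h)=P(h\triangle f)$. Learners may be randomized. We write $[n]=\{1,\dots,n\}$.

**Definition 1.** A learner *$(\varepsilon,\delta)$-learns $\mathbb C$ from $m$ examples* if, for every $P$ and every $f\in\mathbb C$, its output $\hat h$ on $m$ independent labeled examples has $\mathrm{er}(\hat h)\le\varepsilon$ with probability at least $1-\delta$. The least $m$ for which some learner does so is $\mathcal M_{\mathbb C}(\varepsilon,\delta)$.

A *consistency oracle* for $\mathbb C$ takes any finite labeled sequence. It returns a concept of $\mathbb C$ that agrees with the sequence, or $\bot$ if there is none.

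**Definition 2.** An *oracle learner* is a procedure that is not told $\mathbb C$. It receives the sample, a random seed and a point $x$, makes at most $q$ calls to a consistency oracle, and returns a label. Its classifier is the resulting function of $x$. The procedure and the finite bound $q$ may depend arbitrarily on $m,d,\varepsilon,\delta$.

The calls may be adaptive. They may use false labels, the point $x$, and points outside the sample. The learner receives a complete description of each concept returned.

For $\kappa>0$, call $(d,\varepsilon,\delta)$ *$\kappa$-admissible* if
$$\varepsilon\le\kappa,\qquad \delta\le\kappa,\qquad d\ge \ln(1/\delta)/\kappa .$$
An oracle learner is *$r$-competitive* if there is a $\kappa>0$ such that, for every class, every consistency oracle and all $\kappa$-admissible parameters, it $(r\varepsilon,\delta)$-learns $\mathbb C$ from $\mathcal M_{\mathbb C}(\varepsilon,\delta)$ examples.

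For finite $Z\subseteq\mathcal X$, let $\mathbb C|_Z$ be the set of restrictions of concepts to $Z$. The *one-inclusion graph* on $\mathbb C|_Z$ joins two restrictions that differ at exactly one point, called the direction of the edge. Let $\rho(n)$ be the largest ratio of edges to vertices in a nonempty subgraph of such a graph with $|Z|\le n$. The function $\rho$ is nondecreasing, and $\rho(n)\le d$ (Haussler, Littlestone and Warmuth, 1994).

## 3 Background

We use two bounds that hold for every class with $d\ge2$. Hanneke (2016) gave a learner that, from $m\ge1$ examples and for every $\delta\in(0,1)$, satisfies with probability at least $1-\delta$
$$\mathrm{er}(\hat h)\le \frac{c}{m+1}\Big(d+\ln\frac{18}{\delta}\Big),\qquad c=1800. \tag{1}$$
Ehrenfeucht, Haussler, Kearns and Valiant (1989) showed, for $\varepsilon\le1/8$ and $\delta\le1/100$, that
$$\mathcal M_{\mathbb C}(\varepsilon,\delta)\ge\frac{d-1}{32\varepsilon}\ge\frac d{64\varepsilon}. \tag{2}$$
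Together these make Hanneke's learner $r$-competitive for a large constant $r$. Bounds of the form (1) have since been proved for bagging (Larsen, 2023), for a vote of one-inclusion predictors (Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy, 2023), and for a majority of three consistent concepts (Rawal and Zhivotovskiy, 2026, following Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy, 2024).

Better constants are known for expected error. The one-inclusion predictor achieves $d/(m+1)$, which is asymptotically best for the hardest classes (Li, Long and Srinivasan, 2001). For each individual class it is within a factor $2e$ of the best expected error (Daniely and Shalev-Shwartz, 2014), and optimal transductive prediction is within a factor $e$ (Asilis, Devic, Dughmi, Sharan and Teng, 2024). These comparisons leave open whether another general-purpose learner could have a factor close to $1$. Our upper bound carries the factor $e$ over to high probability. The main contribution is the lower bounds.

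Gaps between efficient and unrestricted learners go back to Decatur, Goldreich and Ron (1999) and Servedio (2000). We borrow their idea of spreading an encoded description of the target over many examples. By (1) and (2), an unbounded gap at small $\varepsilon$ and $\delta$ requires that consistent concepts be hard to find. We study the gap that remains when they are easy to find. Dughmi and Pour (2026) prove lower bounds for oracle learners against a different, distribution-dependent benchmark.

As for restrictions on the output, proper learners can lose a factor $\log(1/\varepsilon)$ (Bousquet, Hanneke, Moran and Zhivotovskiy, 2020), a loss that voting removes. For *partial* concept classes, a learner may need a range of infinite VC dimension (Alon, Hanneke, Holzman and Moran, 2021; see also Bourneuf, Kiladjian and Thomassé, 2026). For ordinary classes, we know of no earlier result separating all ranges of finite VC dimension from unrestricted learning.

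## 4 Main Results

### 4.1 Sketch of the Approach

Put $k=d-1$. The class of sets of size at most $k$ is easy to learn by memorizing the positive examples. A point of mass $p$ contributes $p(1-p)^m\le1/(em)$ to the expected error, so about $k/(e\varepsilon)$ examples suffice.

Now add some large concepts whose members an unrestricted learner can recognize after a few positive examples. This barely changes the sample complexity. Suppose, however, that a restricted learner with fewer than $k$ positive examples cannot tell a fresh member of a large concept from a background point. If the large concept has mass slightly above $\varepsilon$, that learner must wait for about $k/\varepsilon$ examples.

The three constructions differ in how they hide the large concepts. An oracle can answer with small sets for as long as possible. Against an efficient learner, the positive points lie on a secret polynomial.

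Against a range of finite VC dimension, the large concepts are cliques in a graph. No outside point is adjacent to more than $k$ higher-level members of such a clique. This bounds the VC dimension of the class and makes common neighborhoods good predictors. Yet any $k$ members look like a typical clique in a random-like graph, and no class of finite VC dimension correlates with the common neighborhoods of such cliques.

For the upper bound, we show that every learner has error at least about $\rho(m)/(em)$, while an oracle learner can achieve about $\rho(m)/m$. The oracle learner averages one-inclusion predictors over prefixes of the sample, following Aden-Ali et al. (2023). Their final vote can lose a factor of two. We instead round at random, and memorize a last block of examples to control the effect of heavy points.

### 4.2 Formal Details

By the max-flow min-cut theorem, each edge of the one-inclusion graph on $\mathbb C|_Z$ can split a unit weight between its endpoints so that every vertex receives at most $\rho(|Z|)$ in total. Fix such a splitting as a function of $Z$ and $\mathbb C|_Z$.

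Given labeled points $X_1,\dots,X_t$, define $p_t(x)\in[0,1]$ as follows. If all consistent concepts agree at $x$, then $p_t(x)$ is their common value. Otherwise their two restrictions to $\{X_1,\dots,X_t,x\}$ form an edge, and $p_t(x)$ is the weight it gives to the endpoint that labels $x$ with $0$. Thus $|p_t(x)-f(x)|$ is the weight that this edge gives to the target. A consistency oracle suffices to list $\mathbb C|_Z$, and hence to compute $p_t(x)$.

> **Algorithm** $\mathbb A_\gamma$, on $m\ge1/\gamma$ examples
>
> 0. Let $b=\lfloor\gamma m\rfloor$. Let $U_x$, $x\in\mathcal X$, be independent and uniform on $[0,1]$.
> 1. If $x$ is among the last $b$ examples, return its label.
> 2. Otherwise let $\bar p(x)=\frac1b\sum_{t=m-2b}^{m-b-1}p_t(x)$, and return $\mathbf 1[U_x<\bar p(x)]$.

From now on fix $\eta\in(0,1)$ and $\gamma=\eta/30$. Let $\kappa>0$ be sufficiently small as a function of $\eta$ alone, and let $(d,\varepsilon,\delta)$ be $\kappa$-admissible.

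**Theorem 3.** *Let $\mathbb C$ be any class of VC dimension $d$. The oracle learner $\mathbb A_\gamma$ $((e+\eta)\varepsilon,\delta)$-learns $\mathbb C$ from $\mathcal M_{\mathbb C}(\varepsilon,\delta)$ examples. If $\varepsilon$ is also small enough in terms of $\mathbb C$, it $(\varepsilon,\delta)$-learns $\mathbb C$ from $\lceil(e+\eta)\mathcal M_{\mathbb C}(\varepsilon,\delta)\rceil$ examples.*

**Theorem 4.** *Let $m\le(1-\eta)d/\varepsilon$. Each class below has VC dimension $d$ and satisfies*
$$\mathcal M_{\mathbb C}(\varepsilon,\delta)\le(1+\eta)\,\frac{d}{e\,\varepsilon}. \tag{3}$$

*(a) For every oracle learner on $\mathcal X=\mathbb N$, there are a class and a consistency oracle with which it does not $(\varepsilon,\delta)$-learn from $m$ examples. Up to a permutation of $\mathbb N$, the class depends only on $d$.*

*(b) Suppose one-way functions exist. There are classes $\mathbb C_\lambda$, on strings of length polynomial in $\lambda$, with a polynomial-time consistency oracle and the following property. Every learner that runs in time polynomial in $\lambda$ and outputs a circuit fails, for all large $\lambda$, to $(\varepsilon,\delta)$-learn $\mathbb C_\lambda$ from $m$ examples.*

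*(c) Suppose also that $d\ge\ln(1/\varepsilon)/\kappa$. There is a class, depending only on $d$, that is not $(\varepsilon,\delta)$-learned from $m$ examples by any learner whose outputs lie in a class of finite VC dimension.*

In (c), the class of outputs may depend on all the parameters, and its dimension may be arbitrarily large.

**Corollary 5.** *An $r$-competitive oracle learner exists for every $r>e$, and for no $r<e$.*

The first assertion is Theorem 3. For the second, choose $\eta$ with $r(1+\eta)\le e(1-\eta)$. By (3), the classes in (a) have a common value $m=\mathcal M_{\mathbb C}(\varepsilon,\delta)\le(1-\eta)d/(r\varepsilon)$. Now apply (a) with $r\varepsilon$ in place of $\varepsilon$.

### 4.3 Proof of Theorem 3

The first half of the next proof is the argument of Daniely and Shalev-Shwartz (2014) and Asilis et al. (2024). The second half uses (1) to pass from high probability to expectation.

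**Lemma 6.** *For $n=\mathcal M_{\mathbb C}(\varepsilon,\delta)+1$, we have $\rho(n)\le e\varepsilon n+\frac12+25ec\,d\delta$.*

**Proof.** Take $Z$ and a vertex set $F\subseteq\mathbb C|_Z$ attaining $\rho(n)$, and fix $z_0\in Z$. Let $P$ give mass $1/n$ to each point of $Z\setminus\{z_0\}$ and the rest to $z_0$. Draw the restriction of the target uniformly from $F$.

A point $z\ne z_0$ is absent from $n-1$ examples with probability $(1-1/n)^{n-1}\ge1/e$. When it is absent, the endpoints of an edge in direction $z$ produce the same labeled sample, so their probabilities of a mistake at $z$ sum to one. At most $|F|/2$ edges have direction $z_0$. Hence every learner, even one that knows $P$, has
$$\mathbb E\,\mathrm{er}(\hat h)\ge\frac{\rho(n)-1/2}{en}. \tag{4}$$

On the same $n-1$ examples, let $h$ be the output of a learner attaining $\mathcal M_{\mathbb C}(\varepsilon,\delta)$, and let $g$ be the output of the learner in (1). Put $\beta=5cd/n$. Then (1) gives
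$$\Pr\big(\mathrm{er}(g)>\beta+cu/n\big)\le e^{-d-u}\le\delta e^{-u}\qquad(u\ge0).$$
In particular $\Pr(\mathrm{er}(g)>\beta)\le\delta$ and $\mathbb E(\mathrm{er}(g)-\beta)_+\le\beta\delta$.

Let $\hat h=h$ if $P(h\triangle g)\le\varepsilon+\beta$, and $\hat h=g$ otherwise. With probability at least $1-2\delta$ we have $\mathrm{er}(h)\le\varepsilon$ and $\mathrm{er}(g)\le\beta$, and then $\hat h=h$. In all cases
$$\mathrm{er}(\hat h)\le\mathrm{er}(g)+\varepsilon+\beta\le\varepsilon+2\beta+(\mathrm{er}(g)-\beta)_+ .$$
Thus $\mathbb E\,\mathrm{er}(\hat h)\le\varepsilon+5\beta\delta$. Comparing with (4) proves the lemma. ∎

**Lemma 7.** *For $m\ge1/\gamma$, with probability at least $1-\delta$ the output of $\mathbb A_\gamma$ satisfies*
$$\mathrm{er}(\hat h)\le\frac1m\Big(\frac{e^\gamma}{1-2\gamma}\,\rho(m)+\frac{10}{\gamma^2}\ln\frac3\delta\Big).$$

**Proof.** We begin with the forward and backward martingales of Aden-Ali et al. (2023). Sums run over $m-2b\le t<m-b$. Let
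$$\ell_t=|p_t(X_{t+1})-f(X_{t+1})|,\qquad r_t=\mathbb E[\ell_t\mid X_1,\dots,X_t].$$
For $\ell\in[0,1]$ and real $s$, convexity gives $e^{s\ell}\le1+(e^s-1)\ell$. Taking $s=-\gamma$ and conditioning successively yields
$$\mathbb E\exp\Big((1-e^{-\gamma})\sum r_t-\gamma\sum\ell_t\Big)\le1 .$$

Next condition on the multiset $\{X_1,\dots,X_{t+1}\}$ and on $X_{t+2},\dots,X_m$. This determines $\ell_{t'}$ for $t'>t$, and leaves $X_{t+1}$ uniform in the multiset. The losses for the $t+1$ choices of $X_{t+1}$ sum to at most the weight received by the target, which is at most $\rho(m)$. Conditioning successively in this reverse order yields
$$\mathbb E\exp\Big(\gamma\sum\ell_t\Big)\le\exp\Big((e^\gamma-1)\frac{b\,\rho(m)}{(1-2\gamma)m}\Big).$$
Apply Markov's inequality to both bounds. With probability at least $1-2\delta/3$,
$$\bar r:=\frac1b\sum r_t\le\frac{e^\gamma\rho(m)}{(1-2\gamma)m}+\frac{2\ln(3/\delta)}{(1-e^{-\gamma})b}.$$

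Now condition on the first $m-b$ examples. The rounding in Step 2 is wrong at $x$ with probability $w(x)=|\bar p(x)-f(x)|$, independently over $x$, and $\sum_xP(x)w(x)=\bar r$. Such a mistake counts only if $x$ is absent from the last $b$ examples. Lemma 12 in Appendix A, with $n=s=b$, gives
$$\mathbb E\,e^{b\,\mathrm{er}(\hat h)}\le e^{b\bar r}. \tag{5}$$
So $\mathrm{er}(\hat h)\le\bar r+\ln(3/\delta)/b$ with probability at least $1-\delta/3$. To finish, use $1-e^{-\gamma}\ge\gamma/2$ and $b\ge\gamma m/2$. ∎

**Proof of Theorem 3.** Write $M=\mathcal M_{\mathbb C}(\varepsilon,\delta)$. By (2), $d\le64\varepsilon M$. For small $\kappa$, this and Lemma 6 give $M\ge1/\gamma$ and
$$\rho(M+1)+\tfrac12\le e\varepsilon M+2+25ec\,d\delta\le(e+\gamma)\varepsilon M,\qquad \frac{10}{\gamma^2}\ln\frac3\delta\le\frac\eta2\,\varepsilon M .$$
Also $e^\gamma(e+\gamma)/(1-2\gamma)\le e+\eta/2$. Therefore, whenever $m\ge M$ and $\rho(m)\le\rho(M+1)+1/2$, Lemma 7 bounds the error by $(e+\eta)\varepsilon M/m$.

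Taking $m=M$ proves the first claim. As $\varepsilon\to0$ we have $M\to\infty$. Since $\rho$ is nondecreasing and bounded, the condition on $\rho(m)$ eventually holds for every $m$. Taking $m=\lceil(e+\eta)M\rceil$ proves the second claim. ∎

### 4.4 Proof of Theorem 4

Put $k=d-1$ and $N=k^2$. Each of our classes consists of all sets of size at most $k$, together with some finite sets of larger size, which we call *large*. We first give one criterion for (3) and one for the failure of a learner.

**Lemma 8.** *Let $b=\lceil\gamma d/\varepsilon\rceil$ and $n=\lceil d/(e(1-3\gamma)\varepsilon)\rceil+b$. Suppose a rule maps $n$ examples to a finite chain $g_0\subseteq g_1\subseteq\cdots$, where $g_0$ is the set of positive examples. Draw $b$ further examples, and call a set clean if it contains none of the negative ones among them.*

*Suppose that for every $f\in\mathbb C$ and $P$ there is a set $K$ of at most $d$ points such that, with probability at least $1-\delta/2$, some clean member $g$ of the chain has $P(f\setminus(g\cup K))\le\gamma\varepsilon$. Then (3) holds.*

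**Proof.** Output the largest clean member $\hat h$. One exists because $g_0$ is clean. The smallest member with false positive mass above $\gamma\varepsilon$, if there is one, is clean with probability at most $e^{-\gamma\varepsilon b}\le e^{-\gamma^2d}\le\delta/4$. Outside this event, $P(\hat h\setminus f)\le\gamma\varepsilon$.

Apply Lemma 12 with $w=\mathbf 1_K$ and $s=b$, and use $pe^{-(n-b)p}\le1/(e(n-b))$. With probability at least $1-\delta/4$, the points of $K$ absent from the first $n$ examples have mass at most
$$\frac d{e(n-b)}+\frac{\ln(4/\delta)}b\le(1-2\gamma)\varepsilon .$$
Since $\hat h\supseteq g\supseteq g_0$, every other false negative lies in $f\setminus(g\cup K)$. So $\mathrm{er}(\hat h)\le\varepsilon$ with probability at least $1-\delta$. Finally, $n+b\le(1+\eta)d/(e\varepsilon)$. ∎

Suppose in particular that there is at least one large concept and that the large concepts are *pairwise disjoint*. Any $k+1$ points of a large concept are shattered, while shattering $k+2$ points would require two intersecting large concepts. So the VC dimension is $d$.

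Let $g_1$ be $g_0$ together with the large concept containing the first positive example, if there is one. If $|f|\le k$, take $K=f$ and $g=g_0$. If $P(f)\le\gamma\varepsilon$, take $K=\emptyset$ and $g=g_0$. Otherwise $g_1=f$ with probability at least $1-e^{-\gamma^2d}$. Thus (3) holds for every such class.

For the lower bounds, a *planted problem* consists of distinct points $x_1,\dots,x_N$ and distributions $\nu_1,\dots,\nu_N$, all possibly random. Its target and distribution are
$$f=\{x_1,\dots,x_N\},\qquad P=\alpha\,\mathrm{Unif}(f)+(1-\alpha)\nu,\qquad\text{where } \alpha=\frac\varepsilon{1-\gamma},\quad \nu=\frac1N\sum_u\nu_u .$$
With probability $\alpha$, an example is generated as $x_j$ for a uniform index $j$. Otherwise it is a *background* draw from $\nu$. After drawing $m$ examples, pick a uniform $u\in[N]$, and let $X^+=x_u$ and $X^-\sim\nu_u$.

The *schedule* $\sigma$ records $u$, which examples are background draws, and the indices of the others. It is independent of the planted problem. Call it *good* if fewer than $k$ examples are not background draws and none of those has index $u$. Define
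$$\mathrm{Adv}(\sigma)=\Pr(X^+\in\hat h\mid\sigma)-\Pr(X^-\in\hat h\mid\sigma).$$

**Lemma 9.** *If $\mathbb E\,\nu(f)\le\kappa$ and $\Pr(\mathrm{er}(\hat h)\le\varepsilon)\ge1-2\kappa$, then some good schedule has $\mathrm{Adv}(\sigma)\ge\gamma/2$.*

**Proof.** If $\mathrm{er}(\hat h)\le\varepsilon$, then $\hat h$ contains at least a $\gamma$ fraction of $f$, and $\nu(\hat h)\le2\varepsilon+\nu(f)$. Hence $\mathbb E\,\mathrm{Adv}(\sigma)\ge\gamma-7\kappa$.

The number of examples that are not background draws is binomial with mean $\alpha m\le(1-\gamma)k$. By Chebyshev's inequality it reaches $k$ with probability at most $1/(\gamma^2k)$. The index $u$ is drawn with probability at most $\alpha m/N\le1/k$. For small $\kappa$, the good schedules therefore contribute at least $\gamma/2$ to the expectation. ∎

There are finitely many schedules. So in each part it suffices to give a sequence of planted problems along which $\mathbb E\,\nu(f)\to0$ and $\mathrm{Adv}(\sigma)\to0$ for every good $\sigma$.

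**Proof of (a).** Let $x_1,\dots,x_N$ be distinct uniform points of $[R]$, let every $\nu_u$ be uniform on $[R]$, and let $R\to\infty$. The class has the single large concept $f$, and $\nu(f)=N/R$.

Let $L_0$ return the set of positive points of a query if that set is consistent and has size at most $k$, and $\bot$ otherwise. The actual oracle agrees with $L_0$, except that it returns $f$ in place of $\bot$ when $f$ is consistent.

Fix a good schedule. With probability $1-o(1)$, the background draws and $X^-$ are distinct and lie outside $f$. Condition on this event. The learner's input, which consists of the sample and the test point, then has the same law whether the test point is $X^+$ or $X^-$. So a run with $L_0$ has no advantage.

In either case the input contains at most $k$ points of $f$. Given the input, the rest of $f$ is uniform among the other points of $[R]$. The two oracles differ on a query only if it has more than $k$ distinct positive points, all in $f$. Its first positive point outside the input must then belong to $f$. In the run with $L_0$ the queries depend only on the input and the seed, so this happens with probability at most $qN/(R-m-1)$. Hence $\mathrm{Adv}(\sigma)\to0$. ∎

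**Proof of (b).** One-way functions give a polynomial-time commitment scheme that uses a random public string (Naor, 1991; Håstad, Impagliazzo, Levin and Luby, 1999). All but a $2^{-\lambda}$ fraction of public strings are *binding*: under them, different messages never have the same commitment. Commitments to messages of equal length are computationally indistinguishable.

View $[\lambda]$ as a subset of the field $\mathbb F$ of size $2^\lambda$. Call $z\in\mathbb F^\lambda$ *regular* if exactly one polynomial of degree less than $k$ passes through more than $k$ of the pairs $(i,z_i)$. A *tag* $y$ is a binding public string together with a commitment to a regular $z$. The instance space consists of the triples $(y,i,z_i)$, where $y$ is a tag, $z$ is the vector it determines, and $i\in[\lambda]$. Each tag contributes one large concept, consisting of its triples that lie on the polynomial. These concepts are pairwise disjoint, so the class has dimension $d$ and satisfies (3).

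The consistency oracle works as follows. If there are at most $k$ distinct positive points, it takes their set as the candidate. Otherwise it returns $\bot$ unless they share a tag and lie on a polynomial of degree less than $k$. By regularity, that polynomial describes the tag's large concept, which becomes the candidate. The oracle returns the candidate if it is consistent, and $\bot$ otherwise. This is correct and takes polynomial time.

The planted problem uses Shamir's (1979) secret sharing. Choose distinct uniform indices $i_1,\dots,i_N\in[\lambda]$ and a uniform polynomial $\varphi$ of degree less than $k$. Set $z_i=\varphi(i)$ at these indices, and choose the other $z_i$ independently and uniformly. Let $y$ be a random public string with a commitment to $z$. Put $x_j=(y,i_j,z_{i_j})$, and let every $\nu_u$ be uniform on the $\lambda$ triples. Then $\nu(f)=N/\lambda$.

Any $k+1$ pairs that include an unplanted index lie on a polynomial of degree less than $k$ with probability $2^{-\lambda}$. So, except with probability $(\lambda^{k+1}+1)2^{-\lambda}$, $y$ is a tag and $f$ is its large concept. On the exceptional event we stop the learner at its time bound. A learner that $(\varepsilon,\delta)$-learns $\mathbb C_\lambda$ thus meets the hypothesis of Lemma 9 when $\lambda$ is large.

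Fix a good schedule. The whole experiment runs in polynomial time. Replacing the commitment by a commitment to the zero vector therefore changes $\mathrm{Adv}(\sigma)$ by $o(1)$. With probability $1-o(1)$, the background draws and $X^-$ have distinct unplanted indices. The sample and test point reveal at most $k$ values of $\varphi$, and these are independent and uniform. After the replacement, and on this event, the input has the same law for $X^+$ and for $X^-$. Hence $\mathrm{Adv}(\sigma)\to0$. ∎

We turn to the construction for (c). For each integer $L\ge1$, build disjoint finite *levels* $W_1,\dots,W_N$. A point of $W_v$ is a pair $x=(a,A(x))$ with
$$a\in[L],\qquad A(x)\subseteq W_1\cup\dots\cup W_{v-1},$$
and every such pair occurs. Two points on different levels are *adjacent* if the lower one belongs to the set $A(\cdot)$ of the higher one.

A *ladder* is a set of pairwise adjacent points $x_v\in W_v$, $v\in[N]$, such that every other point belongs to $A(x_v)$ for at most $k$ values of $v$. Let $\mathcal X$ be the disjoint union of these structures over all $L$. The large concepts are the ladders.

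Put $\theta=1/N$. Under $\nu_v$, the label $a$ is uniform, and $A$ contains each lower point independently with probability $\theta$. Every atom of $\nu_v$ has mass at most $1/L$. For $V\subseteq[N]$, let $\nu_V=\prod_{v\in V}\nu_v$, and let $Q_V$ have density
$$\theta^{-\binom{|V|}2}\,\mathbf 1[\text{the points are pairwise adjacent}]$$
with respect to $\nu_V$. Equivalently, $Q_V$ draws the points from the $\nu_v$ in increasing order, adding the points already drawn to each new set $A$.

**Lemma 10.** *There is a random ladder such that, whenever $|V|\le k$, the law of $x_V=(x_v)_{v\in V}$ is within total variation distance $N(L\theta^k)^{-1/2}$ of $Q_V$.*

**Proof.** For $J\subseteq[N]$ with $|J|\le k$, set
$$\mu(J)=\sum_{I\supseteq J,\ |I|\le k}(-1)^{|I\setminus J|}\theta^{|I|}=\theta^{|J|}\sum_{i=0}^{k-|J|}(-1)^i\binom{N-|J|}i\theta^i .$$
The terms alternate in sign and do not increase in absolute value, so $\mu(J)\ge0$. Möbius inversion gives $\sum_{J\supseteq I}\mu(J)=\theta^{|I|}$ for $|I|\le k$. Thus $\mu$ is a distribution on sets of size at most $k$ under which any $k$ membership indicators are independent, each with mean $\theta$.

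Draw $J(z)\sim\mu$ independently for every point $z$, and let $B_v$ be the set of points $z$ below level $v$ with $v\in J(z)$. With independent uniform labels $a_v$, define recursively
$$x_v=\big(a_v,\ B_v\cup\{x_1,\dots,x_{v-1}\}\big).$$
This is a ladder, since $|J(z)|\le k$ for every $z$.

For $1\le j\le N+1$, define a hybrid law for $x_V$. The points below level $j$ are built as above. For $v\in V$ with $v\ge j$, we add to $B_v$ only those $x_u$, $u<v$, for which $u<j$ or $u\in V$. Hybrid $N+1$ is the actual law. Hybrid $1$ is $Q_V$, by the independence property of $\mu$. Hybrids $j$ and $j+1$ coincide if $j\in V$.

Let $j\notin V$. Condition first on the variables attached to levels below $j$, which fixes $A(x_j)$. Then condition on all remaining variables except $a_j$ and the sets $J(z)$ for the $L$ points $z=(a,A(x_j))$. In both hybrids, $x_V$ is now the same function of the $L$ vectors
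$$\big(\mathbf 1[z\in A(x_v)]\big)_{v\in V,\ v>j}.$$
In hybrid $j$ these vectors are i.i.d., and each is all ones with some probability $\pi\ge\theta^k$. In hybrid $j+1$, a uniformly chosen one is overwritten by all ones. The likelihood ratio is the number of all-ones vectors divided by $L\pi$. Its variance is at most $1/(L\pi)$, so the two hybrids are within distance $(L\theta^k)^{-1/2}$. Summing over $j$ completes the proof. ∎

For $u\notin V$ and $x\in W_u$, let
$$\Lambda(x_V,x)=\theta^{-|V|}\,\mathbf 1[x\text{ is adjacent to }x_v\text{ for all }v\in V].$$
Then $\Lambda$ is the density of $Q_{V\cup\{u\}}$ with respect to $Q_V\times\nu_u$.

**Lemma 11.** *If a class $\mathcal H$ on $\mathcal X$ has finite VC dimension, then as $L\to\infty$,*
$$\mathbb E_{x_V\sim Q_V}\ \sup_{h\in\mathcal H}\Big|\int_h\big(\Lambda(x_V,x)-1\big)\,d\nu_u(x)\Big|\longrightarrow0 .$$

**Proof.** The density of $Q_V$ is bounded independently of $L$, so we may take $x_V\sim\nu_V$ instead. Let $c_v(x)$ be the $\nu_v$-mass of the neighbors of $x$, and let $c_v(x,x')$ be that of the common neighbors of $x$ and $x'$. For any fixed $h$, the second moment of the integral is at most
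$$\tau_L=\mathbb E_{x,x'\sim\nu_u}\Big|\prod_{v\in V}\frac{c_v(x,x')}{\theta^2}-\prod_{v\in V}\frac{c_v(x)}\theta-\prod_{v\in V}\frac{c_v(x')}\theta+1\Big| .$$
If $v>u$, then $c_v(x)=\theta$, and $c_v(x,x')=\theta^2$ unless $x=x'$. If $v<u$, these quantities are $\nu_v(A(x))$ and $\nu_v(A(x)\cap A(x'))$. They have means $\theta$ and $\theta^2$, and variances at most $\sum_z\nu_v(z)^2\le1/L$. So the integrand tends to zero in probability. It is bounded independently of $L$, and hence $\tau_L\to0$.

For $\beta\in(0,1)$, a class of VC dimension $D$ has a $\beta$-cover in $L^1(\nu_u)$ of size at most $C=e(D+1)(2e/\beta)^D$ (Haussler, 1995). Since $|\Lambda-1|\le\theta^{-|V|}$, the expected supremum is at most $C\sqrt{\tau_L}+\beta\theta^{-|V|}$. Let $L\to\infty$ and then $\beta\to0$. ∎

**Proof of (c).** *The VC dimension.* Any $k+1$ points of a ladder are shattered. Suppose a set $Y$ of $k+2$ points were shattered. It lies in a ladder $f$. Let $x$ be the lowest point of $Y$. Some other ladder contains $Y\setminus\{x\}$ but not $x$. Its point on the level of $x$ is outside $f$ and is adjacent to $k+1$ higher points of $f$, a contradiction. So the dimension is $d$.

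*The bound (3).* If there are no positive examples, or they do not share a value of $L$, use the chain consisting of $g_0$ alone. Otherwise work in their common structure. For $u\in[N]$, let $g_u$ be $g_0$ together with every point on a level at most $u$ that is adjacent to all positive examples above level $u$. These sets increase with $u$.

If $|f|\le k$, take $K=f$ and $g=g_0$ in Lemma 8. Now let $f=\{x_1,\dots,x_N\}$ be a ladder. Call $u\in[N]$ *safe* if $\{x_{u+1},\dots,x_N\}$ retains mass at least $\gamma\varepsilon$ after the removal of any set of at most $k$ points. Let $u$ be the largest safe level, or $0$ if there is none. Then $u<N$, and $u+1$ is not safe. Hence there is a set $K$ of at most $k+1$ points, including $x_{u+1}$, with
$$P(\{x_{u+1},\dots,x_N\}\setminus K)<\gamma\varepsilon .$$

If $u=0$, take $g=g_0$. Otherwise a positive example is seen with probability at least $1-e^{-\gamma^2d}$, and then $g_u\supseteq\{x_1,\dots,x_u\}$. A point outside $f$ is adjacent to at most $k$ higher points of $f$. Since $u$ is safe, that point enters $g_u$ with probability at most $e^{-\gamma\varepsilon n}\le e^{-\gamma^2d}$.

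Thus $g_u$ meets the requirement of Lemma 8 except with probability $(b+1)e^{-\gamma^2d}$. This is at most $\delta/2$, because $d\ge\max\{\ln(1/\varepsilon),\ln(1/\delta)\}/\kappa$.

*The lower bound.* Let the learner's outputs lie in a class $\mathcal H$ of finite VC dimension. Use the random ladder of Lemma 10 and the distributions $\nu_v$ as the planted problem, and let $L\to\infty$. Note that $\nu(f)\le1/L$.

Fix a good schedule, with test index $u$, and let $V$ be the set of indices drawn. Then $u\notin V$ and $|V\cup\{u\}|\le k$. The background draws are independent of the ladder, and all are labeled $0$ except with probability $m/L$. Up to this event, $\hat h\in\mathcal H$ is a function of $x_V$ and of independent randomness.

Applying Lemma 10 to $V\cup\{u\}$ and to $V$ gives
$$\mathrm{Adv}(\sigma)=\mathbb E\int_{\hat h}\big(\Lambda(x_V,x)-1\big)\,d\nu_u(x)+o(1),\qquad x_V\sim Q_V .$$
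This tends to zero by Lemma 11, and Lemma 9 completes the proof. ∎

## 5 Remarks

For fixed $d$, the learner of Theorem 3 runs in polynomial time whenever the consistency oracle does. Each projection has at most $(m+1)^d$ members and can be listed by extending patterns one point at a time. The splitting of the edges is a flow computation.

Nor do the thresholds $U_x$ need to be fully independent. Put $j=\lceil b\bar r+\ln(3/\delta)\rceil$. Since $y^j\le e^{j(y-1)}$ for $y\ge0$, (5) gives $\mathbb E(b\,\mathrm{er}(\hat h)/j)^j\le\delta/3$. If $j\le m$, this moment is unchanged when the thresholds are only $m$-wise independent, so $\mathrm{er}(\hat h)\le j/b$ with probability at least $1-\delta/3$. If $j>m$, that bound is trivial. The extra $1/b$, and the effect of storing thresholds to $O(\log m)$ bits, are absorbed by decreasing $\kappa$. Thus the factor $e$ in Theorem 4(b) is also best possible.

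Two upper bounds remain open. We do not know whether the factor $e$ can be attained in time polynomial in $d$, or with a range of finite VC dimension. In both settings (1) and (2) give a finite factor, and Theorem 4 shows that it is at least $e$.

Part (c) applies to every learner that outputs a Boolean function of concepts, provided their number is bounded in terms of $m,d,\varepsilon,\delta$. This includes Hanneke's algorithm, bagging and majority-of-three, even with a base learner designed for the class. Unlike parts (a) and (b), it requires that $\varepsilon$ not be exponentially small in $d$. We do not know whether the same gap can persist as $\varepsilon\to0$ for a fixed class. We have also not determined the best factor when $\log(1/\delta)$ is comparable to $d$.

## Appendix A. A Technical Lemma

The following is a variant of standard bounds on the missing mass.

**Lemma 12.** *Let $I_x$ indicate that $x$ is absent from $n$ independent draws from $P$. Let $\xi_x\in\{0,1\}$ have mean $w(x)$, independently of each other and of the draws. For $0<s\le n$,*
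$$\mathbb E\exp\Big(s\sum_xP(x)\xi_xI_x\Big)\le\exp\Big(s\sum_xw(x)P(x)e^{-(n-s)P(x)}\Big).$$

**Proof.** By monotone convergence, it suffices to sum over a finite set. The exponential on the left equals $\prod_x\big(1+(e^{sP(x)}-1)\xi_xI_x\big)$, whose expansion has nonnegative coefficients. For every finite set $T$,
$$\mathbb E\prod_{x\in T}\xi_xI_x=(1-P(T))^n\prod_{x\in T}w(x)\le\prod_{x\in T}w(x)e^{-nP(x)} .$$
The expectation is therefore at most
$$\prod_x\Big(1+w(x)e^{-(n-s)P(x)}\big(1-e^{-sP(x)}\big)\Big).$$
The inequalities $1-e^{-y}\le y$ and $1+y\le e^y$ finish the proof. ∎
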